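# A Pole-Shifting Method for the Inverse Matrix *p*th Root: Asymptotically Optimal Product Counts on Planar Continua

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order, how many matrix products are needed to approximate $A^{-1/p}$ when the spectrum of $A$ lies in a given compact set $K\subset\mathbb C$. The model is exact arithmetic, with linear combinations free and with no inverses or adjoints. Since $M$ products reach degree at most $2^M$, at least $\log_2D$ products are needed, where $D$ is the least degree of a polynomial with the required relative accuracy on $K$. We prove that for fixed $p$ and fixed accuracy $(1+o(1))\log_2D$ products suffice as $D\to\infty$. This holds uniformly over all continua that omit $0$ and have connected complement. It also holds for sets with boundedly many components whose mutual distances are bounded relative to their diameters. On such sets it covers every branch of the inverse root, the sign and sector functions, and spectral projectors. The optimal count is read off from the Green function of $K$, and we evaluate it for sectors and slit discs.

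**Key words.** Matrix $p$th root, matrix sign function, Newton's method, nonscalar complexity, Green function, Bernstein–Walsh theorem

**AMS subject classifications.** 65F60, 68Q17, 30E10

## 1. Introduction

The standard way to compute $A^{-1/p}$ by matrix multiplication alone is Newton's iteration

$$X_{j+1}=X_j\Big(I+\tfrac1p\,(I-AX_j^p)\Big).\tag{1.1}$$

Guo and Higham [6] proved that, started from a positive multiple of $I$, it converges to the principal inverse root when the spectrum lies in a wedge-shaped subset of the right half-plane. For general spectra they first take square roots, with or without a Schur decomposition. This leaves a basic question. Given a region containing the spectrum, how many products does the best multiplication-only method need?

Throughout, a computation starts from $I$ and $A$, forms complex linear combinations at no charge, and pays one unit for each matrix product. Arithmetic is exact, the scalars may depend on the region, and $A^*$ is not available. After $M$ products the output is a polynomial in $A$ of degree at most $2^M$. Thus a problem that requires degree $D$ requires $\lg D$ products, where $\lg=\log_2$. There is no general reason for this bound to be attainable, since a generic polynomial of degree $D$ costs order $\sqrt D$ products [11].

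The closest earlier work concerns either special regions or the degree alone. For inversion on an interval, the accelerated iteration of Pan and Schreiber [10] spends two products per doubling of the degree. For the Neumann series, which corresponds to a disc, Sao [14] spends about $1.58$, or $1.54$ with a numerically determined approximate kernel. For the polar factor, Amsel, Persson, Musco, and Gower [1] find the best composition of odd polynomials of fixed degree. Chen, Epperly, Mahoney, Meyer, and Urschel [4] determine the order of the degree, and of the number of matrix–vector products, needed to solve linear systems with spectrum in a sector.

Our purpose is to show that one product per doubling suffices asymptotically, with no assumption of smoothness, convexity, or symmetry. Call $K\subset\mathbb C$ *$k$-admissible* if it has connected complement and is the union of at most $k$ disjoint continua $K_i$ (compact connected sets with more than one point) such that

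$$\operatorname{dist}(K_i,K_j)\le k\operatorname{diam}K_j\quad\text{for all }i,j.$$

Every continuum with connected complement is $1$-admissible. We approximate a continuous function $f$ on $K$ satisfying

$$q(z)f(z)^p=1,\qquad q\text{ a polynomial of degree at most }k,\tag{1.2}$$

where $p\ge1$ is an integer. The choice $q(z)=z$ gives the inverse and all branches of the inverse $p$th root. The choice $q=1$ gives the sign and sector functions, and hence spectral projectors. For $0<\varepsilon\le1/3$ we ask for a polynomial $P$ with

$$|P/f-1|\le\varepsilon/(2p)\quad\text{on }K.\tag{1.3}$$

This implies the residual bound $|1-qP^p|\le e^{\varepsilon/2}-1\le\varepsilon$.

Let $G(z,b)$ be the Green function of $\Omega=\widehat{\mathbb C}\setminus K$, extended by zero on $K$. Put $g=G(\cdot,\infty)$, $U_t=\{g<t\}$, and

$$\gamma=\sup\{t>0: f\text{ extends holomorphically to }U_t\},\qquad L=\lg(1/\gamma).\tag{1.4}$$

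The Bernstein–Walsh theorem identifies $\gamma$ as the rate of convergence of best polynomial approximation. We show that $\gamma$ also governs the least number $M$ of products:

$$M=(1+o(1))L=(1+o(1))\lg D\qquad(L\to\infty).\tag{1.5}$$

This holds uniformly over $k$-admissible sets for each fixed $k$, provided that $\lg(2p)\lg\lg(4/\varepsilon)=o(L)$.

The method moves a pole from infinity to each singularity of $f$, as in the classical proof of Runge's theorem. Each move evaluates a rational function $H(z)/(z-b)^d$. A single table of powers of $A$ makes all the numerators free, and the denominator costs $\lg d$ squarings of the previous resolvent. The table is borrowed from Paterson and Stockmeyer [11]. The use of long runs of squarings, shared among several factors, follows the addition chains of Brauer [3] and Straus [16]. Newton correction along a path of shifts appears in the homotopy methods of Pan et al. [9]. What has to be proved is that the moves lose almost nothing against the degree bound, whatever the geometry, and that they can reach the prescribed branch.

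In Section 2 we estimate how far a pole can be moved in one step. Section 3 gives the algorithm and the precise form of (1.5), which is Theorem 3.6. Section 4 treats nonnormal matrices and particular regions, and Section 5 gives conclusions.

## 2. Moving a pole

The set $K$ is $k$-admissible from now on. The positive constants $C$ and $c$, and those implied by $O(\cdot)$, depend only on $k$.

We use standard potential theory [13]. In particular, $g$ is continuous and subharmonic on $\mathbb C$. By the maximum principle, $\{g>t\}$ is connected, and each component of $U_t$ is simply connected and contains some $K_i$. For small $t$, each component of $U_t$ contains exactly one $K_i$ and no zero of $q$, so $\gamma>0$. By the identity theorem the extensions of $f$ agree with one another and satisfy (1.2) on $U_\gamma$.

Given $b\in\Omega$, choose a Möbius map $w$ with $w(b)=\infty$ such that $E=w(K)$ has diameter $1$ and contains $0$. Define $h$ by $h(w(z))=G(z,b)$. We begin with bounds that do not depend on $b$.

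**Lemma 2.1.** *For $x,y\in\mathbb C$,*

$$\ln|x|\le h(x)\le C+\ln(1+|x|),\qquad |h(x)-h(y)|\le C|x-y|^{1/4}.$$

*Proof.* Let $E_i=w(K_i)$. For $i\ne j$, let $\sigma$ be the smaller of the diameters of $K_i$ and $K_j$. Choose $z_1,z_2\in K_i$ and $z_3,z_4\in K_j$ with $|z_1-z_3|\le k\sigma$ and $|z_1-z_2|=|z_3-z_4|=\sigma/2$. All their mutual distances are at most $(k+1)\sigma$. Exchanging $z_1$ and $z_2$ if necessary, we may assume that their images satisfy $|w_1-w_3|\ge|w_1-w_2|/2$. Invariance of the cross-ratio gives

$$\frac1{4(k+1)^2}\le\frac{|w_1-w_2|\,|w_3-w_4|}{|w_1-w_3|\,|w_2-w_4|}\le\frac{2\operatorname{diam}E_j}{\operatorname{dist}(E_i,E_j)}.$$

Thus $\operatorname{dist}(E_i,E_j)\le C\operatorname{diam}E_j$. In particular the largest component, say $E_1$, has diameter at least $c$.

By the distortion theorem for exterior maps [12], the Green function of the complement of $E_i$ with pole at infinity is at most $C(\operatorname{dist}(x,E_i)/\operatorname{diam}E_i)^{1/2}$. Each of these Green functions dominates $h$. So $h\le C$ for $|x|\le2$. Since $E$ lies in the closed unit disc, the maximum principle gives the first two inequalities.

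Let $r=\operatorname{dist}(x,E)=\operatorname{dist}(x,E_j)$. We claim that $h(x)\le Cr^{1/4}$. For $r\ge1$ this follows from the logarithmic bound. If $r<1$ and $\operatorname{diam}E_j\ge\sqrt r$, use the bound for $E_j$. Otherwise $\operatorname{dist}(x,E_1)\le C\sqrt r$, and we use the bound for $E_1$.

We finish with a translation argument due to Błocki. For fixed $a$, the function $h(x+a)-h(x)$ is subharmonic off $E$, tends to $0$ at infinity, and is at most $C|a|^{1/4}$ on $E$. It therefore obeys this bound everywhere. □

Next we make the usual $\bar\partial$ proof of the Bernstein–Walsh theorem (see [8]) uniform in $E$. We need the following case of Hörmander's theorem [7, Thm. 4.4.2]. If $\varphi$ is subharmonic on $\mathbb C$ and $\int|v|^2e^{-\varphi}<\infty$, then $\partial u/\partial\bar x=v$ has a solution with

$$\int|u|^2e^{-\varphi}(1+|x|^2)^{-2}\le\int|v|^2e^{-\varphi}.\tag{2.1}$$

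**Lemma 2.2.** *Let $0<\tau\le1$, and let $F$ be holomorphic with $|F|\le1$ on $\{h<\tau\}$. For each integer $n\ge1/\tau$ there is a polynomial $Q$ of degree at most $n$ with $|F-Q|\le Cn^5e^{-n\tau/2}$ on $E$.*

*Proof.* Take a smooth function $\psi$ that equals $1$ on $(-\infty,\tau/2]$, vanishes on $[3\tau/4,\infty)$, and satisfies $|\psi'|\le8/\tau$. Apply (2.1) with $\varphi=2nh$ and $v=F\psi'(h)\,\partial h/\partial\bar x$. The flux of $h$ through each level set is $2\pi$, so $\int_{\tau/2<h<\tau}|\nabla h|^2=\pi\tau$. The right side of (2.1) is therefore at most $C\tau^{-1}e^{-n\tau}$.

The function $Q=\psi(h)F-u$ is entire. By Lemma 2.1, $\int_{|x|>3}|Q|^2|x|^{-2n-4}<\infty$, so $Q$ is a polynomial of degree at most $n$.

On the disc of radius $cn^{-4}$ about a point of $E$ we have $h\le1/(4n)<\tau/2$. There $u=F-Q$ is holomorphic, and the weight on the left of (2.1) is bounded below. The mean value inequality gives $|F-Q|^2\le Cn^8\tau^{-1}e^{-n\tau}$ at the centre. □

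Write $e_\zeta(z)=z-\zeta$ for finite $\zeta$, and $e_\infty=1$. Let

$$\mathcal R_d(b)=\{H/e_b^d: H\text{ a polynomial of degree at most }d\},$$

which is also the space of polynomials of degree at most $d$ in $w$. For a function $\ell$ on $K$ put $\operatorname{osc}\ell=\sup_{z,z'\in K}|\ell(z)-\ell(z')|$.

**Lemma 2.3.** *There are constants $C_1$ and $C_2\ge2$ with the following property. Let $0<\tau\le1$, $0<\eta\le1/2$, and $d\ge C_1\tau^{-1}\ln(1/(\tau\eta))$. Let $b,\zeta\in\Omega$ be distinct, with $\zeta$ finite and $G(\zeta,b)\ge3\tau$. Then there are a continuous logarithm $\ell$ of $e_\zeta/e_b$ on $K$ and functions $Q,S\in\mathcal R_d(b)$ such that, on $K$,*

$$|e_\zeta Q-1|\le\eta,\qquad|S-\ell|\le\eta,\qquad\operatorname{osc}\ell\le B:=C_2\tau^{-8}.\tag{2.2}$$

*Proof.* Let $\xi=w(\zeta)$. Then $h(\xi)\ge3\tau$, and $e_\zeta/e_b$ is a constant multiple of $w-\xi$. By Lemma 2.1, the set $\{h<\tau\}$ lies in $|x|<3$ and has distance at least $\rho=c\tau^4\le1$ from $\{h>2\tau\}$.

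We join $\xi$ to infinity by a path $\Gamma$ as follows. If $|\xi|\ge4$, take the radial ray. Otherwise follow a path in the connected set $\{h>2\tau\}$ from $\xi$ until it first reaches $|x|=5$. Consider the closed squares that it meets in a grid of mesh $\rho/4$. Go from $\xi$ to the last of these squares through centres of adjacent ones, visiting none twice, and then continue radially. The polygonal part has length at most $C/\rho$ and stays at distance at least $\rho/2$ from $\{h<\tau\}$. The ray lies in $|x|\ge4$. Hence

$$F_1(x)=\int_\Gamma\Big(\frac1s-\frac1{s-x}\Big)\,ds$$

is holomorphic on $\{h<\tau\}$, with $|F_1|\le C\rho^{-2}$ and $e^{F_1(x)}=1-x/\xi$. Let $\ell$ be $F_1\circ w$ plus a suitable constant.

The function $F_2(x)=(1+|\xi|)/(x-\xi)$ satisfies $|F_2|\le C/\rho$ on $\{h<\tau\}$ and $|F_2|\ge1$ on $E$. Lemma 2.2 with $n=d-1$ approximates both $F_1$ and $F_2$ with error at most

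$$C\rho^{-2}n^5e^{-n\tau/2}\le C\tau^{-13}e^{-n\tau/4}\le\eta,$$

if $C_1$ is large enough. The first approximation gives $S$. The second gives an element of $\mathcal R_{d-1}(b)$ that approximates $e_b/e_\zeta$ with relative error at most $\eta$. Dividing it by $e_b$ gives $Q$. □

Thus a move from $b$ to $\zeta$ needs degree roughly $1/G(\zeta,b)$. The next result shows that degree roughly $T$ is always enough to change $g$ by a factor $T$. It is the source of the leading constant $1$ in (1.5).

**Lemma 2.4.** *For every finite $\zeta\in\Omega$ and every $T\ge2$ there is a finite $b\in\Omega$ with*

$$g(b)\ge Tg(\zeta),\qquad G(\zeta,b)\ge\frac1{4kT}.$$

*Proof.* The function $g$ has at most $k-1$ critical points in $\Omega$, counted with multiplicity [17]. Its *Green lines* are the maximal gradient trajectories that avoid these points. Each line meets a given level of $g$ at most once. At a critical point of multiplicity $\mu$, exactly $2\mu+2\le4\mu$ lines end.

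Let $\Sigma$ consist of the critical points, the lines with an end at a critical point, and the line through $\zeta$ if $\zeta$ is not critical. It contains at most $4k$ lines.

We use the classical decomposition by Green lines [15]. Near infinity $g=\ln|\Phi|$ with $\Phi$ conformal, and we label the lines that reach infinity by $\theta=\arg\Phi$. Let $\Theta$ be the finite nonempty set of labels of lines in $\Sigma$. Along any line not in $\Sigma$, the function $g$ takes every value in $(0,\infty)$. So $g+i\theta$ maps each component of $\Omega\setminus(\Sigma\cup\{\infty\})$ conformally onto a half-strip $g>0$, $\theta'<\theta<\theta''$, where $\theta'$ and $\theta''$ are consecutive points of $\Theta$ modulo $2\pi$.

Put $\sigma=\min(\theta-\theta',\theta''-\theta)$ on such a component and $\sigma=0$ on $\Sigma$. Near a noncritical point of $\Sigma$ we have $\sigma=|g^*|$, where $g^*$ is the local harmonic conjugate of $g$ that vanishes at that point.

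Choose a noncritical value $t\in[Tg(\zeta),2Tg(\zeta)]$, and let $b_1,\dots,b_s$ be the points of $\Sigma$ at level $t$. Then $s\le4k$. Define

$$v=\frac12\ln\frac{\sigma^2+(g+t)^2}{\sigma^2+(g-t)^2}.$$

This expression decreases with $\sigma$. In each half-strip $v$ is therefore the maximum of two harmonic functions, and so is subharmonic. Near a noncritical point of $\Sigma$,

$$v=\ln\left|\frac{g+ig^*+t}{g+ig^*-t}\right|,$$

which is harmonic apart from a unit logarithmic pole at each $b_i$. Moreover $0\le v\le\ln|(g+t)/(g-t)|$. Hence $v$ is bounded near the critical points and tends to $0$ at $K$ and at infinity.

It follows that $v-\sum_iG(\cdot,b_i)$ is bounded above, is subharmonic off a finite set, and tends to $0$ at $K$. By the extended maximum principle it is nonpositive. Evaluating at $\zeta$, or taking a limit along $\Sigma$ if $\zeta$ is critical, we obtain

$$\sum_{i=1}^sG(\zeta,b_i)\ge\ln\frac{t+g(\zeta)}{t-g(\zeta)}\ge\frac{2g(\zeta)}t\ge\frac1T.$$

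Take for $b$ the point that gives the largest term. □

## 3. An asymptotically optimal algorithm

The construction uses only the fact that $f$ extends to $U_\gamma$. By decreasing $\gamma$ we may therefore assume, while proving the upper bound, that $L$ exceeds any given constant depending on $k$. Set

$$T=\sqrt L,\qquad\tau=\frac1{12kT},\qquad\eta=L^{-6k-1},\qquad J=1+\Big\lceil\frac{L+2}{\lg T}\Big\rceil.$$

Let $d$ be the least power of $2$ that satisfies the hypothesis of Lemma 2.3 and $2^{-d}\le\eta$. Then

$$d=O(T\lg L),\qquad B=O(L^4),\qquad J=O(L/\lg L).\tag{3.1}$$

### 3.1. Chains of poles

A *link* from $b\in\Omega$ to a finite $\zeta\in\Omega$ is a continuous logarithm $\ell$ of $e_\zeta/e_b$ on $K$ for which (2.2) holds with some $Q,S\in\mathcal R_d(b)$. Besides the links supplied by Lemma 2.3, there are two elementary kinds, for which $Q$ and $S$ are truncated power series. Here $\operatorname{Log}$ denotes the principal logarithm.

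- If $b$ is finite and $|\zeta-b|\le\frac12\operatorname{dist}(b,K)$, then $\operatorname{Log}(e_\zeta/e_b)$ is a link from $b$ to $\zeta$. We call it *short*.
- If $|\zeta|\ge2\max_K|z|$, then $\operatorname{Log}(1-z/\zeta)$ plus any logarithm of $-\zeta$ is a link from $\infty$ to $\zeta$.

A *chain logarithm of length $j$ at $\zeta$* is a sum of links along a sequence $\infty=\zeta_0,\zeta_1,\dots,\zeta_j=\zeta$. It is a continuous logarithm of $e_\zeta$ on $K$, with oscillation at most $jB$. Its length can be increased by appending the zero link from $\zeta$ to itself.

**Lemma 3.1.** *Every finite $\zeta$ with $g(\zeta)\ge\gamma/4$ has a chain logarithm of length $J-1$.*

*Proof.* We have $g(\zeta)\ge T^{-(J-1)}$. At most $J-2$ applications of Lemma 2.4 lead from $\zeta$ to a point at which $G(\cdot,\infty)\ge1/T$. Append $\infty$ and reverse the sequence. The Green function between consecutive points is at least $3\tau$, so Lemma 2.3 supplies the links. □

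### 3.2. Evaluating several chains at once

Let $\lambda_1,\dots,\lambda_m$ be chain logarithms of length $J$, where $1\le m\le k^2$. Denote their points, links, and approximants by $\zeta_{ij}$, $\ell_{ij}$, $Q_{ij}$, and $S_{ij}$. Subtract the same constant from $\ell_{ij}$ and $S_{ij}$ so that $|\ell_{ij}|\le B$ on $K$. Then $\lambda_i=c_i+\sum_j\ell_{ij}$ for certain constants $c_i$. Put

$$\omega_j=\prod_{i=1}^me_{\zeta_{ij}},\qquad H_{ij}=\omega_{j-1}^dQ_{ij},\qquad N_{ij}=\omega_{j-1}^dS_{ij}.$$

Both $H_{ij}$ and $N_{ij}$ are polynomials of degree at most $md$, and $\omega_0=1$.

**Algorithm 3.2.** *Given $A$ and the data above, this algorithm computes approximations $Z_i$ to $\lambda_i(A)$.*

1. Compute and store $A^2,\dots,A^{md}$.
2. Set $W=I$ and $Z_i=c_iI$ for $i=1{:}m$.
3. for $j=1{:}J$
4. &emsp;for $i=1{:}m$
5. &emsp;&emsp;$Z_i\leftarrow Z_i+N_{ij}(A)W$
6. &emsp;&emsp;$Y=H_{ij}(A)W$
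7. &emsp;&emsp;$R_i=Y\big(2I-(A-\zeta_{ij}I)Y\big)$
8. &emsp;end
9. &emsp;$W=(R_1\cdots R_m)^d$, using $\lg d$ squarings
10. end

**Lemma 3.3.** *Algorithm 3.2 uses at most $L+O(L\lg\lg L/\lg L)$ products. Regarded as scalar polynomials, its outputs satisfy $|Z_i-\lambda_i|\le L^6\eta$ on $K$.*

*Proof.* After line 1, the matrices $H_{ij}(A)$ and $N_{ij}(A)$ are linear combinations of stored matrices. The number of products is thus at most

$$md+J(\lg d+5m)\le O(\sqrt L\lg L)+\Big(\frac L{\lg T}+O(1)\Big)\big(\lg T+O(\lg\lg L)\big),$$

which gives the stated count.

We show by induction that $|\omega_j^dW-1|\le2md\eta$ on $K$ after step $j$. This is clear for $j=0$. If it holds for $j-1$, then in line 6

$$|e_{\zeta_{ij}}Y-1|\le(1+\eta)(1+2md\eta)-1\le4md\eta.$$

Line 7 squares this residual. By (3.1) and because $L$ is large, $|e_{\zeta_{ij}}R_i-1|\le16m^2d^2\eta^2\le\eta$. Line 9 then gives $|\omega_j^dW-1|\le(1+\eta)^{md}-1\le2md\eta$, completing the induction.

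In line 5 we consequently have $|N_{ij}W-\ell_{ij}|\le\eta+2md\eta(B+1)$. Summing over $j$ and using (3.1) proves the error bound. □

### 3.3. Selecting the branch

When $K$ is disconnected, the chains may pass on the wrong side of some components. They then produce a branch other than $f$. We show that the discrepancy can be corrected using other chains of the same length.

A *period* is a function $(\lambda-\lambda')/(2\pi i)$, where $\lambda$ and $\lambda'$ are chain logarithms of length $J$ at the same point. It takes a constant integer value on each $K_i$. Call two components of $K$ equivalent if every period has the same value on both. Let $\mathcal A$ be the algebra of functions on $K$ that are constant on the union of each equivalence class.

**Lemma 3.4.** *Choose a chain logarithm of length $J$ at each zero of $q$, and let $\Lambda$ be their sum, counting multiplicities. Then $\chi=fe^{\Lambda/p}$ belongs to $\mathcal A$ and has constant modulus.*

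*Proof.* Since (1.2) holds on $U_\gamma$, the zeros of $q$ satisfy $g\ge\gamma$. The required chain logarithms therefore exist by Lemma 3.1.

Let $V=\{\gamma/4<g<\infty\}$ and $U=U_{\gamma/2}$. For $\zeta\in V$, call a continuous logarithm $\mu$ of $e_\zeta$ on $K$ *tame* if $\mu-\lambda\in\mathcal A$ for some chain logarithm $\lambda$ of length $J$ at $\zeta$. Since periods lie in $\mathcal A$, the same then holds for every such $\lambda$.

Continuing $\mu$ along a path in $V$ means adding $\int ds/(s-z)$ over that path. We claim that this preserves tameness. Divide the path into pieces so small that each increment is a short link $\ell$. At the start of a piece, Lemma 3.1 gives a chain logarithm $\lambda$ of length $J-1$. Then $\lambda+\ell$ is a chain logarithm of length $J$ at the end of the piece, and $(\mu+\ell)-(\lambda+\ell)=\mu-\lambda$. This proves the claim, which has two consequences.

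First, the winding number of any closed curve in $V$, as a function on $K$, belongs to $\mathcal A$. Let $U'$ be a component of $U$. It is simply connected, and $U'\cap\{g\le\gamma/4\}$ is compact. Under a Riemann map onto $U'$, a circle of radius close to $1$ becomes a curve in $V$ that winds once around $K\cap U'$ and not around the rest of $K$. Hence every locally constant function on $U$ restricts to an element of $\mathcal A$.

Second, each zero $\zeta_r$ of $q$ has a tame logarithm $\mu_r$ that extends holomorphically to $U$. To obtain it, take the elementary link from $\infty$ to a very distant point and continue it to $\zeta_r$ within the connected set $\{g>\gamma/2\}$.

The $p$th power of $f\exp(\sum_r\mu_r/p)$ is constant on $U$. This function is therefore locally constant on $U$, and its restriction lies in $\mathcal A$. Also $\Lambda-\sum_r\mu_r\in\mathcal A$, so $\chi\in\mathcal A$. Finally, $\chi^p$ is the reciprocal of the leading coefficient of $q$. □

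### 3.4. Newton refinement and the optimal count

The last stage is the iteration (1.1) in the form

$$P_{j+1}=P_j(1+r_j/p),\qquad r_j=1-qP_j^p.\tag{3.2}$$

**Lemma 3.5.** *At any point where $qf^p=1$ and $|P_0/f-1|\le1/(4p)$, we have $|P_j/f-1|\le\frac3{2p}3^{-2^j}$ for all $j\ge0$.*

*Proof.* Bini, Higham, and Meini [2, Prop. 6.1] show that $r_{j+1}$ is a convex combination of $r_j^2,\dots,r_j^{p+1}$. Since $|r_0|\le e^{1/4}-1<1/3$, it follows that $|r_j|\le3^{-2^j}$.

The ratio $P_j/f$ is the principal $p$th root of $1-r_j$. This holds for $j=0$, and it persists because

$$|\arg(P_{j+1}/f)|\le\tfrac1p\arcsin\tfrac13+\arcsin\tfrac1{3p}<\tfrac\pi p.$$

The binomial series now gives $|P_j/f-1|\le|r_j|/(p(1-|r_j|))$. □

We can now prove the main result.

**Theorem 3.6.** *Let $K$ be $k$-admissible, and let $f$ be continuous on $K$ and satisfy (1.2). Suppose that the number $L$ in (1.4) is at least $4$, and let $0<\varepsilon\le1/3$. Let $M$ be the least number of products that computes a polynomial satisfying (1.3). Let $D$ be the least positive integer such that some polynomial of degree at most $D$ satisfies (1.3). Then*

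$$L+\lg\ln\frac1\varepsilon-\lg(p+k)\;\le\;\lg D\;\le\;M\;\le\;L+C\Big(\frac{L\lg\lg L}{\lg L}+\lg(2p)\,\lg\lg\frac4\varepsilon\Big),\tag{3.3}$$

*where $C$ depends only on $k$.*

*Proof.* The lower bound is the classical degree argument. Let $P$ have degree at most $D$ and satisfy (1.3). The polynomial $r=1-qP^p$ has degree at most $(p+k)D$ and modulus at most $\varepsilon$ on $K$. By the Bernstein–Walsh inequality [13], $|r|\le\varepsilon e^{(p+k)Dg}$ everywhere. Hence $|r|<1$ on $U_t$ for $t=\ln(1/\varepsilon)/((p+k)D)$.

With the principal root, $P(1-r)^{-1/p}$ is holomorphic on $U_t$. It equals $f$ on $K$, because $|\arg(P/f)|<\pi/p$ there. Thus $\gamma\ge t$, which is the first inequality. The second follows from $D\le2^M$.

For the upper bound, Lemma 3.4 lets us write

$$f=a\chi e^{-\Lambda/p},\qquad\chi\in\mathcal A,\quad|\chi|=1.$$

Here we have rescaled $\chi$ and subtracted a constant from $\Lambda$, absorbing both changes in the scalar $a$, so that $|\Lambda|\le kJB\le L^6$.

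For each pair of distinct equivalence classes $\alpha,\beta$, choose a period $\nu$ whose values $\nu(\alpha)$ and $\nu(\beta)$ differ, and set

$$\nu_{\alpha\beta}=\frac{\nu-\nu(\beta)}{\nu(\alpha)-\nu(\beta)},\qquad\nu_{\beta\alpha}=1-\nu_{\alpha\beta}.$$

The denominator is a nonzero integer, so both functions have modulus at most $JB\le L^6$. The indicator function of the class $\alpha$ is $\prod_{\beta\ne\alpha}\nu_{\alpha\beta}$, and $\chi$ is a linear combination of these indicators with unimodular coefficients.

The chosen periods and $\Lambda$ involve at most $k(k-1)+k=k^2$ chain logarithms. Approximate all of them in one run of Algorithm 3.2. By Lemma 3.3, a further $O(1)$ products give each indicator with error at most $L^{6k}\eta=1/L$.

The map $x\mapsto3x^2-2x^3$ costs two products. It takes a point within $\delta\le1/2$ of $0$ or $1$ to a point within $4\delta^2$ of the same value. Applying it $\lceil\lg\lg(4p)\rceil$ times to each approximate indicator reduces the error to at most $1/(pL)$. This gives a polynomial $\widetilde\chi$ with $|\widetilde\chi-\chi|\le k/(pL)$.

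The same run gives a polynomial $\widetilde\Lambda$ with $|\widetilde\Lambda-\Lambda|\le k/L$. Let $N$ be the power of $2$ in $[L^{13},2L^{13})$. With $O(\lg L)$ more products, form

$$P_0=a\widetilde\chi\Big(1-\frac{\widetilde\Lambda}{pN}\Big)^N.$$

Since $|\widetilde\Lambda|^2/N=O(1/L)$, we have $P_0/f=1+O(1/(pL))$ on $K$. For large $L$, therefore, $|P_0/f-1|<1/(4p)$.

By Lemma 3.5, $\lceil\lg\log_3(3/\varepsilon)\rceil$ steps of (3.2) now achieve (1.3). Forming $q$ takes at most $k$ products, and each step takes at most $2\lg p+2$. Adding these counts to that of Lemma 3.3 proves (3.3). □

Algorithm 3.2 stores $O(\sqrt L\lg L)$ matrices and performs $O(L^{3/2})$ matrix additions and scalings. For matrices of large order its work is therefore dominated by the products.

The constant in (3.3) cannot be independent of the number of components. Let $K=\bigcup_{j=1}^n[2j,2j+1]$ and $\varepsilon=1/3$, and consider the $2^n$ continuous functions with $f^2=1$. Jackson's theorem gives $D=O(n)$ for each of them. A computation with $M$ products has $O(M^2)$ real parameters, and the numbers $\operatorname{Re}P(2j)$ are polynomials of degree at most $2^{M+1}$ in these parameters. Warren's theorem [18] bounds the number of strict sign patterns of $n$ real polynomials of degree at most $\Delta$ in $v\le n$ variables by $(4e\Delta n/v)^v$. Hence some $f$ requires $M^2(M+\lg n)\ge cn$, which forces $M$ to be at least of order $n^{1/3}$.

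## 4. Applications

We first pass from scalars to matrices.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.6, the following hold.*

(a) *If $A$ has its spectrum in $K$, then the iterates $P_j(A)$ constructed above converge to $f(A)$, whatever the Jordan structure of $A$.*

(b) *Suppose also that $\|Q(A)\|_2\le\beta\max_K|Q|$ for all polynomials $Q$. Then a matrix $X$ with*

$$\|Xf(A)^{-1}-I\|_2\le\varepsilon/(2p)\tag{4.1}$$

*can be computed within the upper bound in (3.3), with $\varepsilon$ replaced by $\varepsilon/\beta$.*

(c) *There is a diagonal matrix with spectrum in $K$ for which (4.1) requires at least $\lg D$ products, even if the scalars are chosen with full knowledge of the matrix.*

*Proof.* The strict inequality $|P_0/f-1|<1/(4p)$ persists in a neighbourhood of $K$. By Lemma 3.5, $P_j\to f$ uniformly there, which proves (a).

By Runge's theorem, the inequality assumed in (b) extends to functions holomorphic near $K$. Applying it to $P/f-1$ proves (b).

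For (c) we may assume $D\ge2$. For each $z\in K$, consider the closed set of polynomials of degree less than $D$ that satisfy (1.3) at $z$. These sets have empty intersection, and any $D$ of them have compact intersection. So finitely many already have empty intersection. Take the corresponding points as the eigenvalues. □

In (b) one may take $\beta=1$ for normal $A$, and the condition number of an eigenvector matrix for diagonalizable $A$. If $K$ contains the numerical range, then $\beta=1+\sqrt2$ is valid [5]. Nonnormality thus enters the count only through a double logarithm. The root $A^{1/p}=A(A^{-1/p})^{p-1}$ costs at most $2\lg p+1$ further products.

Next we evaluate the leading term. We write $\mathbb R^-$ for the closed negative real axis, and $\sim$ means that the ratio tends to $1$.

**Corollary 4.2.** *Fix $p$ and $\varepsilon$, and let $M$ be as in Theorem 3.6.*

(a) *Let $K$ be a continuum with connected complement and $0\notin K$, and let $f$ be a branch of $z^{-1/p}$. Let $\varrho$ be the hyperbolic distance from $0$ to $\infty$ in $\Omega$, for curvature $-1$. Then $M\sim\varrho/\ln2$ as $\varrho\to\infty$, uniformly in $K$.*

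(b) *Let $K=\{1/\kappa\le|z|\le1,\ |\arg z|\le\pi-\theta/2\}$, where $\kappa\ge600$ and $0<\theta\le2\pi$. For the principal inverse $p$th root,*

$$M\sim\frac\pi\theta\lg\kappa\qquad\text{as }\ \theta^{-1}\lg\kappa\to\infty.$$

(c) *For the sign function on $\{|z|\le1,\ |\operatorname{Re}z|\ge\delta\}$, and for the principal inverse $p$th root on $\{|z|\le1,\ \operatorname{dist}(z,\mathbb R^-)\ge\delta\}$,*

$$M\sim\frac{\pi}{2\delta\ln2}\qquad\text{as }\delta\to0.$$

*Proof.* In (a), the domain $U_{g(0)}$ is simply connected and omits $0$, so $\gamma=g(0)$. Mapping $\Omega$ onto the unit disc gives $\varrho=\ln\coth(\gamma/2)=L\ln2+O(1)$.

For (b), Chen et al. [4, Thm. 1.9] prove that in the stated range

$$\frac{\theta^2\kappa^{-\pi/\theta}}{\pi^3e}\le g(0)\le\frac{5\,\theta^2\kappa^{-\pi/\theta}}{2\pi^2}.$$

Thus $L=(\pi/\theta)\lg\kappa+2\lg(1/\theta)+O(1)$, and the first term dominates.

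The first set in (c) is $2$-admissible for small $\delta$. By symmetry, $U_t$ joins its two components exactly when $U_t$ meets the imaginary axis. The minimum of $g$ on that axis occurs at a critical point of $g$, and the only critical point is $0$. So again $\gamma=g(0)$.

Put $a=\sqrt{1-\delta^2}$ and consider the rectangle $|\operatorname{Re}z|<\delta$, $|\operatorname{Im}z|<a$. The function $g$ vanishes on its long sides and is at most $C$ on its ends. Since $g\ge\ln|z|$, Harnack's inequality, started at $\pm i(1+\delta)$, gives $g\ge c\delta$ on the middle half of each end. Seen from $0$, the ends and their middle halves have harmonic measure comparable to $e^{-\pi a/(2\delta)}$. Therefore

$$c\,\delta\,e^{-\pi/(2\delta)}\le g(0)\le Ce^{-\pi/(2\delta)}.$$

The same bounds hold for the second set, whose channel is the rectangle $-a<\operatorname{Re}z<0$, $|\operatorname{Im}z|<\delta$, closed on the right by a half-disc. For the upper bound, compare with the half-strip $\operatorname{Re}z>-a$, $|\operatorname{Im}z|<\delta$. For the lower bound, estimate $g(-\delta)$ in the rectangle as before and pass to $0$ by Harnack's inequality. In both cases $L\sim\pi/(2\delta\ln2)$, and Theorem 3.6 applies. □

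For example, the coefficient of $\lg\kappa$ in (b) is $2/3$ for the sector $|\arg z|\le\pi/4$ used in [6, §3.2]. It is $1$ for the right half-plane and $2$ for $|\arg z|\le3\pi/4$. None of these coefficients depends on $p$.

## 5. Conclusions

On $k$-admissible sets with $k$ fixed, the degree bound gives the true leading-order cost of multiplication-only methods for inverse roots, sign functions, and sector functions, provided that $\lg(2p)\lg\lg(4/\varepsilon)=o(L)$. For the inverse root on a connected set, this cost is a conformal invariant: the hyperbolic distance from the singularity to infinity, divided by $\ln2$.

The result is asymptotic and concerns exact arithmetic. The relative error term in (3.3) decays slowly, and we have not counted the work of finding the scalars. Cancellation in $H_{ij}(A)$ and $N_{ij}(A)$ can be severe, so we make no claim of numerical stability for Algorithm 3.2. Theorem 3.6 also does not determine the best coefficient of $\lg\lg(1/\varepsilon)$ when $K$ is fixed and $\varepsilon\to0$.
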